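# On the Depth of Bounded-Scale Transformers for Filtering HMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments of Hu, Liu and Jin suggest that Transformers infer the belief state of some Hidden Markov Models (HMMs) at constant depth, but need depth about $\log T$ for others, where $T$ is the sequence length. We prove a tight form of this law without complexity assumptions. We consider softmax Transformers with GeLU activations, exact arithmetic and any width. Their *scale* $R$ bounds the $\ell_1$ norms of the weights, the residual stream and the inverse LayerNorm constant.

For every fixed finite HMM with an ergodic hidden chain, a Transformer of depth $L$ with $L\log(RL)\le c\log T$ is asymptotically no more accurate than a filter that discards the initial condition. At polylogarithmic scales $R\ge C\log^2T$, this yields a dichotomy. Two layers suffice if the filter forgets its initial condition. Otherwise, $\Theta(\log T/\log\log T)$ layers are necessary and sufficient for small error. The main tool represents the Transformer, up to rescaling and a small error, as an average of Boolean circuits of depth $O(L)$ whose size depends on neither the length nor the width.

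## 1 Introduction

The belief state of an HMM obeys a recursion of fixed size. A Transformer has to replace that recursion by a small number of parallel steps. Hu, Liu and Jin (2024) measured how many layers this takes. They found constant depth for models that quickly forget their past and roughly logarithmic depth for structured models with long memory. A one-layer recurrent network (RNN) succeeded on both.

Their theory gives logarithmic upper bounds. Their lower bound only excludes constant depth, assumes $\mathsf{TC}^0\ne\mathsf{NC}^1$, and relies on non-solvable groups. It does not connect depth to forgetting. Three questions remain:

1. Is nearly logarithmic depth necessary for a fixed HMM, unconditionally?
2. Exactly which HMMs need it?
3. How accurate can a shallower Transformer be?

Some restriction on the network is needed to tie depth to forgetting. A modular counter never forgets, yet it has a constant-depth solution when the weights may grow polynomially in $T$ (Liu et al., 2023). We therefore keep track of the scale $R$, defined in Section 2.2. Polylogarithmic scale already lets attention select a single token out of $T$.

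For finite HMMs with an ergodic hidden chain, and mean squared error on sequences drawn from the model, our answers are as follows.

1. **The depth law.** If the filter does not forget, small error at large $T$ requires $T\le(RL)^{O(L)}$. At polylogarithmic scale this means $L=\Omega(\log T/\log\log T)$. A construction of scale $O(\log^2T)$ matches the bound.
2. **The dichotomy.** If the filter forgets, two layers of scale $O(\log^2T)$ suffice. There is no intermediate case, and solvability plays no role.
3. **The error of shallow networks.** Below the depth threshold, the best error is asymptotically that of a predictor that reads only a short window of recent observations.

The lower bound covers the structured belief-inference tasks `MatMul` and `CyclicHMM-DET` of Hu et al. It also limits their block chain-of-thought method and every iterate of AdamW training with fixed weight decay (Section 4.3).

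### 1.1 Related work

**Conditional bounds.** Constant-depth, log-precision Transformers lie in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023). This gives conditional limitations for automata (Liu et al., 2023; Petty et al., 2026) and for particular HMMs (Hu et al., 2024; Yang et al., 2026).

**Unconditional bounds.** Chen, Peng and Wu (2024) prove a width bound for finite-precision causal Transformers that gives depth $\Omega(\log\log T)$ at polylogarithmic width and precision. They do not restrict the weights, but their function-composition task grows with $T$.

Hahn (2020) and Hahn and Rofin (2024) are closest to our setting. They bound the sensitivity of softmax Transformers using factors exponential in the attention logits. These factors become too large when logits reach order $\log T$, which is what selecting one token requires. Our bound loses only a polynomial in the scale per layer. Simulations by $\mathsf{AC}^0$ circuits were known for unique hard attention (Hao et al., 2022) and constant precision (Li et al., 2024).

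**Filtering.** Ergodicity of the hidden chain does not force the filter to forget (Kaijser, 1975). Chigansky and van Handel (2010) characterize filter stability, and Akman et al. (2026) use it to obtain positive results for Transformers. Our lower bound supplies a converse for belief inference.

**Techniques.** We build on Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005) and the exponential Bernoulli race of Dughmi et al. (2017). We then apply the sensitivity theorem of Boppana (1997). Lemma A.2 combines the merging argument of Blackwell and Dubins (1962) with an exterior-square argument of Benoist et al. (2019).

## 2 Preliminaries

Logarithms are base two, and $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c,C$ denote positive absolute constants that may change between statements.

### 2.1 Sequential Models

An HMM has $n$ states, $m$ observations, a column-stochastic transition matrix $\mathbb P$, an emission kernel $\mathbb O$ and an initial law $b_0$. Put
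$$M_o=\operatorname{diag}(\mathbb O(o\mid\cdot))\,\mathbb P,\qquad M_w=M_{o_t}\cdots M_{o_1}\quad\text{for }w=o_1\cdots o_t .$$
The belief state $b_T=\Pr(s_T=\cdot\mid o_{1:T})$ is the normalization of $M_{o_{1:T}}b_0$. The *error* of a predictor $F$ at length $T$ is $\mathbb E\|F(o_{1:T})-b_T\|^2$.

We call the HMM *ergodic* if $\mathbb P$ is irreducible and aperiodic. Its stationary law is then $\pi>0$, and $\mathbb E_\pi$ denotes expectation with $s_0\sim\pi$. Transitions and emissions may have zero entries.

### 2.2 Neural Network Models

A Transformer starts from an arbitrary embedding $X_t=E(t,o_t)$ and applies $L\ge1$ blocks
$$Y=X+\operatorname{Attn}(\operatorname{LN}(X)),\qquad X'=Y+\operatorname{FFN}(\operatorname{LN}(Y)).$$
Here $\operatorname{FFN}$ is a two-layer GeLU network. The map $\operatorname{LN}$ is either the identity or $x\mapsto(x-\operatorname{mean}x)/\sqrt{\operatorname{var}x+\epsilon_0}$ followed by an affine map. The map $\operatorname{Attn}$ is an affine function of the outputs of its heads. At position $t$, a head returns
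$$\frac{\sum_j w_{tj}\exp(x_t^\top Qx_j)\,Vx_j}{\sum_jw_{tj}\exp(x_t^\top Qx_j)} .$$
The weights $w_{tj}\ge0$ are fixed and not all zero in any row. They may encode any mask or positional bias. Our constructions use only the causal mask $w_{tj}=\mathbf 1[j\le t]$.

The output $F$ is an affine function of $\operatorname{LN}$ of the final vector at the last position. It may be followed by a softmax and another affine map. All arithmetic is exact, and all parameters may depend on $T$.

**Definition 2.1.** The Transformer has *scale* at most $R\ge2$ if:

- in every affine map, the absolute coefficients of each output coordinate, including its bias, sum to at most $R$;
- every head satisfies $\sum_{a,b}|Q_{ab}|\le R$;
- all entries of every $X$ and $Y$ lie in $[-R,R]$ on all inputs;
- $\epsilon_0\ge1/R$.

The width and the number of heads are unrestricted.

For a pre-LayerNorm network, suppose all dimensions and head counts are at most $d$, and all parameter magnitudes and $1/\epsilon_0$ are at most $W\ge2$. Normalized coordinates are at most $\sqrt d$, so each block adds at most $(dW)^{O(1)}$ to a residual entry. The scale is therefore $(dWL)^{O(1)}$.

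## 3 Model

We divide ergodic HMMs into two classes. For $K\le T$, let $b_T^{(K)}$ be the normalization of $M_{o_{T-K+1:T}}\pi$. This is the filter that reads only the last $K$ observations. Write $\bar b_T=b_T^{(T)}$ and define the *memory gap*
$$\Delta_T=\mathbb E\|b_T-\bar b_T\|^2 .$$

**Proposition 3.1.** *For every ergodic HMM, either $\Delta_T\to0$ or $\Delta:=\liminf_T\Delta_T>0$. Moreover,*
$$\omega(K):=\sup_{K\le K'\le T}\mathbb E\|b_T^{(K')}-\bar b_T\|\longrightarrow0\qquad(K\to\infty).$$

The proof is a standard martingale argument, given in Appendix B.1.

### 3.1 Forgetful HMMs

We call the HMM *forgetful* if $\Delta_T\to0$. Every HMM with a strictly positive transition matrix is forgetful. This class corresponds to the fast-mixing models of Hu et al.

### 3.2 Persistent HMMs and Variants

We call the HMM *persistent* if $\Delta>0$. In `CyclicHMM-DET`, uniformly random visible actions permute $r$ automaton states, starting from a known state. If the resulting walk is aperiodic, the HMM is ergodic. Here $b_T$ is a point mass and $\bar b_T$ is uniform on $r$ points, so $\Delta=1-1/r$.

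We also treat two variants from Hu et al. The model `MatMul` replaces the permutations by orthogonal matrices. The model `CyclicHMM-HARD` reveals the state at rate $1/T$ and asks for a prediction of that reveal.

## 4 The Expressiveness of Bounded-Scale Transformers

### 4.1 The Depth Law

**Theorem 4.1.** *Fix an ergodic HMM and let $T\to\infty$.*

1. *Every Transformer of depth $L$ and scale $R$ with $L\log(RL)\le c\log T$ has error at least $\Delta_T-o(1)$.*
2. *Some Transformer of depth $2$ and scale $C\log^2T$ has error at most $\Delta_T+o(1)$.*
3. *For large $T$, some Transformer of depth $O(\log T/\log\log T)$ and scale $C\log^2T$ has error at most $1/T$.*

*The terms $o(1)$ and $O(\cdot)$ depend only on the HMM. The networks in parts 2 and 3 have polylogarithmic width.*

*Proof Sketch.* For part 1, we find about $T/\log^2T$ blocks of observations that are nearly independent given the rest. By Corollary 4.4 below, the Transformer nearly ignores one of them. The hidden chain mixes across that block, which removes the information carried from the initial condition. Parts 2 and 3 use attention for table lookup. The full proofs are in Appendices B.4 and B.5. ∎

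**Corollary 4.2.** *Fix an ergodic HMM and a scale with $C\log^2T\le R\le(\log T)^{O(1)}$. If the HMM is forgetful, two layers achieve vanishing error. If it is persistent and $0<\varepsilon<\Delta$ is fixed, the least depth achieving error $\varepsilon$ is*
$$\Theta\!\left(\frac{\log T}{\log\log T}\right).$$

This follows from Theorem 4.1, since $\log(RL)=O(\log\log T)$ whenever $L\le\log T$.

### 4.2 Transformers as Averages of Circuits

Our circuits have AND and OR gates of unbounded fan-in, free negations, and outputs in $\{-1,1\}$. Each input wire is a Boolean function of one token.

**Theorem 4.3.** *Let $F$ be an output coordinate of a Transformer of depth $L$ and scale $R$, and let $0<\eta\le1$. There are a number $\Lambda\le R^C$ and a random circuit $\mathcal C$, of depth at most $CL$ and size at most $\exp((RL\log(2/\eta))^C)$, such that*
$$|F(o)-\Lambda\,\mathbb E\,\mathcal C(o)|\le\eta\qquad\text{for every input }o .$$

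*Proof Sketch.* We represent each activation by the mean of a random sign. Smooth operations on these means use few samples. Softmax is sampled by rejection, which may take exponentially many trials, but a circuit of depth three finds the first accepted trial. No activation is ever computed to high precision. The full proof is in Appendix B.2. ∎

**Corollary 4.4.** *Let $F$ be as in Theorem 4.3. Suppose $N$ disjoint blocks of tokens are independent and all other tokens are fixed. Let $F^{(i)}$ be the expectation of $F$ over block $i$. Then*
$$\frac1N\sum_{i=1}^N\mathbb E|F-F^{(i)}|\le\frac{(RL)^{CL}}{\sqrt N}.$$

The proof is in Appendix B.3.

### 4.3 Structured Models, Training and Block Chain-of-Thought

For the structured models, the bound holds at every length.

**Theorem 4.5.** *Let $A_1,\dots,A_m$ be orthogonal $r\times r$ matrices with mean $\bar A$. Let $\Pi$ be the orthogonal projection onto their common fixed space, and let $b$ be a unit vector. Suppose $k$ consecutive tokens $a_1,\dots,a_k$ are independent and uniform on $[m]$, and all other tokens are fixed. Put $y=A_{a_k}\cdots A_{a_1}b$. For every integer $1\le g\le k$, every Transformer of depth $L$ and scale $R$ satisfies*
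$$\mathbb E\|F-y\|^2\ge1-\|\Pi b\|^2-\|\bar A^g-\Pi\|^2-r(RL)^{CL}\sqrt{g/k}.$$

The constant prediction $\Pi b$ has error $1-\|\Pi b\|^2$. So when $\bar A^g\to\Pi$, a shallow Transformer gains almost nothing from reading the $k$ tokens. An RNN of fixed width and bounded weights computes $y$ exactly at every length, by the construction in Theorem 5.1 of Hu et al. This separation is unconditional.

For a modular counter, $\bar A=\Pi$, and small error requires scale at least $T^{c/L}/L$ for large $T$. The exponent has the right order.

**Proposition 4.6.** *Fix $r$, and let $T=k^L$ be large, with $k\ge2$ an integer. A Transformer of depth $L$ and scale $O(T^{1/L}\log T+\log^2T)$ computes the one-hot encoding of $\sum_t o_t\bmod r$, for $o_t\in\{0,\dots,r-1\}$, within $1/T$.*

Both statements are proved in Appendix B.6.

**Remark 4.7 (Sparse reveals).** In `CyclicHMM-HARD` with an aperiodic walk, consider the input just before a reveal. Condition on the reveal times and on all its tokens except the fresh actions applied since the previous reveal. Typically there are at least $\sqrt T$ such actions. If $L\log(RL)\le c\log T$, Theorem 4.5 then shows that the predicted automaton state has asymptotically no smaller squared error than a uniform guess.

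**Remark 4.8 (Block chain-of-thought).** Hu et al. feed the output back as input after every block of $k$ tokens. Condition on everything up to the last feedback and apply Theorem 4.5 to the next block. For a fixed model with $\bar A^g\to\Pi$ and $\Pi b\ne b$, small error requires $k\le(RL)^{O(L)}$. This holds whatever is fed back, provided the scale stays at most $R$.

**Remark 4.9 (Training).** Consider AdamW with $\beta_1^2<\beta_2<1$, weight decay $\gamma>0$ on all parameters, and step sizes at most $1/\gamma$. By Cauchy–Schwarz, each coordinate of its normalized update is at most
$$u=\big((1-\beta_2)(1-\beta_1^2/\beta_2)\big)^{-1/2}$$
in magnitude. By induction, all iterates satisfy $\|\theta\|_\infty\le\max(\|\theta_0\|_\infty,u/\gamma)$; compare Xie and Li (2024).

With fixed hyperparameters and bounded initialization, a pre-LayerNorm network of width $d$ therefore keeps scale $(2dL)^{O(1)}$. On a persistent HMM, no amount of such training achieves a fixed error below $\Delta$ beyond length $(2dL)^{O(L)}$.

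## 5 Conclusion and Discussion

For ergodic HMMs at polylogarithmic scale, forgetting determines the depth needed for belief inference. The answer is either constant or $\Theta(\log T/\log\log T)$. For a persistent HMM, any constant-depth shortcut must have scale polynomial in $T$.

Our constants are too large to predict numerical results at the lengths used by Hu et al. We also do not explain their optimization failures on short instances of `CyclicHMM-HARD`. The proof uses analyticity, so it does not give the same depth bound for ReLU networks. Whether that bound holds for ReLU is left open.

## Appendix A. Technical Lemmas

### A.1 Smooth Functions of a Mean

**Lemma A.1.** *Let $f$ be holomorphic on an open set and real at its real points. Let $0<\delta\le1/2$, and let $p\ge1$ be an integer. There is a randomized map from $O(p^2/\delta^3)$ signs to one sign with the following property. Suppose the inputs are independent with mean $x$, and $f$ is defined and bounded by $1/2$ on the closed disc of radius $\delta$ about $x$. Then the output has mean within $2^{-p}$ of $f(x)$.*

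*Proof.* Take $p+1$ batches of $M$ signs, with empirical means $a,x_1,\dots,x_p$. If $f$ is defined and bounded by $1/2$ on the closed disc of radius $\delta/2$ about $a$, let $c_k$ be its Taylor coefficients at $a$. Otherwise set all $c_k=0$. In both cases $|c_k|\le\frac12(2/\delta)^k$. Define
$$H=\sum_{k=0}^pc_k\prod_{j=1}^k(x_j-a).$$
We always have $|H|\le(4/\delta)^p$. Output a sign whose conditional mean is $H$ clipped to $[-1,1]$.

By Hoeffding's inequality, all batch means are within $\delta/16$ of $x$ except with probability at most $q=2(p+1)e^{-M\delta^2/512}$. When they are, $|H|\le\frac12\sum_k4^{-k}<1$, so no clipping occurs.

If $|a-x|\le\delta/16$, independence shows that $\mathbb E[H\mid a]$ is the degree-$p$ Taylor polynomial evaluated at $x$. It is within $8^{-p}$ of $f(x)$. The total bias is thus at most $8^{-p}+3q(4/\delta)^p$. This is at most $2^{-p}$ for some $M=O(p/\delta^3)$. ∎

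### A.2 An Approximate Markov Property

Let $\mu_s$ be the law of $(o_1,o_2,\dots)$ given $s_0=s$, and put $\mu_\pi=\sum_s\pi(s)\mu_s$. For a signed measure $\mu$ and a word $w$, let $\mu(w)$ be the mass of the sequences starting with $w$, and define $\mu^w(E)=\mu(wE)$. Write $\|\mu\|_1$ for the total mass of $|\mu|$. Set
$$e_s(w)=\Big\|\mu_s^w-\frac{\mu_s(w)}{\mu_\pi(w)}\mu_\pi^w\Big\|_1,$$
with $e_s(w)=0$ if $\mu_\pi(w)=0$.

**Lemma A.2.** *For every ergodic HMM there are $D<\infty$ and $\rho<1$ such that $\sum_{|w|=g}e_s(w)\le D\rho^g$ for all $s$ and $g$.*

*Proof.* Put $\kappa=1/\min_s\pi(s)$, so that $\ell_s=d\mu_s/d\mu_\pi\le\kappa$. Martingale convergence gives
$$\sum_{|w|=g}e_s(w)=\mathbb E_\pi\big|\ell_s-\mathbb E_\pi[\ell_s\mid o_{1:g}]\big|\longrightarrow0. \tag{1}$$

Write $\mu\wedge\nu=\mu\otimes\nu-\nu\otimes\mu$. Let $\mathcal W$ be the finite-dimensional span of the measures $\mu_s\wedge\mu_{s'}$, with norm $\|\cdot\|_1$. Each $\mu_s^w$ is a linear combination of the $\mu_{s'}$. Hence $w$ acts linearly on $\mathcal W$ by $\mu\wedge\nu\mapsto\mu^w\wedge\nu^w$. Let $\theta(w)$ be the norm of this operator. Since $\theta(ww')\le\theta(w)\theta(w')$, the sequence
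$$\phi(g)=\sum_{|w|=g}\theta(w)^{1/2}$$
is submultiplicative.

Each $\mu_s^w$ is a multiple of $\mu_\pi^w$ plus a remainder of norm $e_s(w)$. Consequently,
$$\|\mu_s^w\wedge\mu_{s'}^w\|_1\le2\kappa\,\mu_\pi(w)\big(e_s(w)+e_{s'}(w)\big).$$
By finite dimensionality, $\theta(w)\le D'\mu_\pi(w)\sum_se_s(w)$ for a constant $D'$. Cauchy–Schwarz and (1) give $\phi(g)\to0$. By submultiplicativity, $\phi$ decays exponentially.

Finally, integrating out the second coordinate of $\mu_s^w\wedge\mu_\pi^w$ gives $\mu_\pi(w)e_s(w)\le2\theta(w)$. We also have $e_s(w)\le2\kappa\mu_\pi(w)$. Thus $e_s(w)^2\le4\kappa\theta(w)$, and summing square roots proves the lemma. ∎

## Appendix B. Proof of Main Theoretical Results

### B.1 Proof of Proposition 3.1

The true law has density $h=b_0(s_0)/\pi(s_0)\le\kappa$ with respect to the stationary law. Bayes' rule gives
$$\mathbb E\|b_T-\bar b_T\|_1=\mathbb E_\pi\big|\mathbb E_\pi[h\mid o_{1:T},s_T]-\mathbb E_\pi[h\mid o_{1:T}]\big| .$$
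By the Markov property, the first conditional expectation equals $\mathbb E_\pi[h\mid o_{1:\infty},s_{T:\infty}]$, a reverse martingale. The second is a martingale. Both converge in $L^1$, so the left side has a limit. The dichotomy now follows from
$$\tfrac1n\big(\mathbb E\|b_T-\bar b_T\|_1\big)^2\le\Delta_T\le\mathbb E\|b_T-\bar b_T\|_1 .$$

For the two-sided stationary process, $\Pr(s_0=\cdot\mid o_{-K+1:0})$ is a bounded martingale in $K$, so it is Cauchy in $L^1$. Shifting time and using $h\le\kappa$ gives $\omega(K)\to0$. ∎

### B.2 Proof of Theorem 4.3

**The scalar graph.** Write the Transformer as a graph of scalar operations of depth $h=O(L)$. There are five types of node:

- a function of one token, possibly constant;
- a linear combination $\sum_jc_ju_j$;
- a product of two nodes;
- $\sigma(u)$, where $\sigma$ is GeLU, or $\sigma(u)=(u+\epsilon_0)^{-1/2}$ with $u\ge0$;
- an attention node $\sum_jw_je^{z_j}v_j/\sum_jw_je^{z_j}$, where $w$ is a fixed probability vector.

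LayerNorm and the logits are built from the middle three types. A coordinate of an output softmax is an attention node with constant values $v_j$.

There is a $B=R^{O(1)}$, $B\ge1$, that bounds all node values and all sums $\sum_j|c_j|$. Indeed, each node is only $O(1)$ operations away from a residual stream bounded by $R$.

We may also assume that each $\sigma$ is holomorphic and bounded by $B$ within distance $1/B$ of every possible argument. For the inverse square root this follows from $\epsilon_0\ge1/R$. For GeLU, the Gaussian density has modulus at most $1$ on $|\operatorname{Im}z|\le1$, so $|\operatorname{GeLU}(z)|\le2|z|$ there.

**Gadgets.** Put $\Lambda=4B$. A *coin* for a node $u$ is a random sign with mean $u(o)/\Lambda$. We give each node a gadget that takes independent coins for its predecessors and returns a sign with mean within $2^{-p}$ of $u(o)/\Lambda$. We always use Lemma A.1 with $\delta=\Lambda^{-2}$. Its hypothesis holds in each case by the choice of $B$ and $\Lambda$.

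*Input.* Compare $u(o)/\Lambda$ with a uniform number in $[-1,1]$.

*Linear combination.* Choose $j$ with probability $|c_j|/B$ and multiply a coin for $u_j$ by the sign of $c_j$. With the remaining probability, take a fair sign. The result has mean $u/(B\Lambda)$. Apply Lemma A.1 with $f(z)=Bz$ to independent repetitions.

*Product.* The product of two independent coins has mean $u/\Lambda^2$. Apply Lemma A.1 with $f(z)=\Lambda z$.

*Activation.* Apply Lemma A.1 with $f(z)=\sigma(\Lambda z)/\Lambda$.

*Attention.* Run independent trials. Each trial draws $J\sim w$ and $Z\sim\operatorname{Poisson}(2\Lambda)$, and accepts if $Z$ independent coins for $z_J$ all equal $+1$. Given $J=j$, it accepts with probability
$$\exp\!\Big(-2\Lambda\cdot\frac{1-z_j/\Lambda}{2}\Big)=e^{z_j-\Lambda}\ge e^{-2\Lambda}.$$
The first accepted index therefore has law proportional to $w_je^{z_j}$. A fresh coin for the corresponding $v_j$ is an exact coin for the node.

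Keep only $M=\lceil(p+2)e^{2\Lambda}\rceil$ trials. They all fail with probability at most $2^{-p-2}$. Since $\Pr(Z>t)\le e^{2\Lambda}2^{-t}$, capping every $Z$ at a suitable $O(\Lambda+p)$ affects some trial with probability at most $2^{-p-2}$. Together these truncations change the mean by at most $2^{-p}$.

**Size and depth.** Once its own randomness is fixed, every non-input gadget reads a fixed list of at most $\Gamma=(e^\Lambda p)^{O(1)}$ coins. The attention gadget is an OR over trials of the condition "this trial accepts, all earlier trials reject, and its value coin is $+1$." It has depth three. The other gadgets read $(\Lambda p)^{O(1)}$ coins and can be written in disjunctive normal form. Thus every gadget has depth at most three and size at most $\exp((\Lambda p)^{O(1)})$.

**Composition.** Start at the output, and supply each requested coin by an independent copy of the corresponding gadget. Let $\varepsilon_j$ be the largest error in a mean among nodes of depth at most $j$. Two signs whose means differ by $\varepsilon$ can be coupled to disagree with probability $\varepsilon/2$. Comparing with exact input coins therefore gives
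$$\varepsilon_0=0,\qquad\varepsilon_j\le2^{-p}+\Gamma\varepsilon_{j-1}.$$
Hence $\varepsilon_h\le2^{-p}(2\Gamma)^h$. Since $\log\Gamma=O(\Lambda+\log p)$, some $p=(RL\log(2/\eta))^{O(1)}$ makes this at most $\eta/\Lambda$.

The construction uses at most $(2\Gamma)^h$ gadgets, and all their randomness is independent of $o$. Fixing that randomness gives a circuit of the stated size and depth. ∎

### B.3 Proof of Corollary 4.4

We use the theorem of Boppana (1997). If $\mathcal C$ has depth $h$ and size at most $S\ge2$, and $z$ is uniform on $\{0,1\}^N$, then
$$\sum_{i=1}^N\Pr[\mathcal C(z)\ne\mathcal C(z\oplus e_i)]\le(C\log S)^h .$$

Draw two independent copies of every block, and let $o(z)$ use copy $z_i$ of block $i$. Flipping $z_i$ resamples that block. By Jensen's inequality and Theorem 4.3,
$$\mathbb E|F-F^{(i)}|\le2\eta+2\Lambda\Pr\big[\mathcal C(o(z))\ne\mathcal C(o(z\oplus e_i))\big].$$
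For fixed copies and a fixed circuit, each input wire is a constant or a literal in $z$. Boppana's theorem therefore applies.

With $\eta=1/N$, the sum over $i$ is at most $(RL\log2N)^{aL}$ for an absolute constant $a\ge1$. Now apply $(\log2N)^q\le(3q)^q\sqrt{2N}$ with $q=aL$, and divide by $N$. ∎

### B.4 Proof of Theorem 4.1, Part 1

For probability vectors $x,y,z$, we will use
$$\big|\|x-z\|^2-\|y-z\|^2\big|\le3\|x-y\|. \tag{2}$$

**Nearly independent blocks.** Put $g=\lceil\log^2T\rceil$ and $N=\lfloor T/(4g)\rfloor$. Split the observations into
$$U_1,V_1,\dots,U_N,V_N,Z,$$
where each $U_i$ and $V_i$ has length $g$. Then $Z$ has length at least $T/2$. Let $P$ be their true law.

Define a law $P'$ as follows. Draw $(U_1,V_1)$ from $P$. Draw each $(U_{i+1},V_{i+1})$ as the continuation of the word $V_i$ under $\mu_\pi$, ignoring everything earlier. Draw $Z$ from $V_N$ in the same way.

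Under $P$, given the observations through $U_i$, the future has a law that is a mixture of the $\mu_s$. By Lemma A.2 and the triangle inequality, the continuation laws after $V_i$ under $P$ and $P'$ differ by at most $D\rho^g$ in expected total variation. Replacing them one at a time gives
$$\operatorname{TV}(P,P')\le ND\rho^g=o(1).$$
The probability of a sequence under $P'$ is a product of factors, each involving at most one $U_i$. So under $P'$, the $U_i$ are independent given $V_1,\dots,V_N,Z$.

**An ignored block.** Apply Corollary 4.4 conditionally to each of the $n$ output coordinates, and average. Choose $c$ so that $(RL)^{CL}\le T^{1/4}$. We obtain a fixed index $i$ and a function $F^{(i)}$ of the observations outside $U_i$ such that
$$\mathbb E_{P'}\|F-F^{(i)}\|\le nT^{1/4}/\sqrt N=o(1).$$
Define $F^{(i)}$ arbitrarily where $P'$ leaves it undefined.

Let $\tilde F$ and $G$ be the Euclidean projections of $F$ and $F^{(i)}$ onto the probability simplex. Projection is a contraction and the simplex is bounded, so $\mathbb E_P\|\tilde F-G\|=o(1)$.

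Let $b^\circ$ be the conditional law of $s_T$ given the observations outside $U_i$, under the true model. It is the conditional expectation of $b_T$, so it minimizes squared error among functions of those observations. By (2),
$$\mathbb E\|F-b_T\|^2\ge\mathbb E\|\tilde F-b_T\|^2\ge\mathbb E\|G-b_T\|^2-o(1)\ge\mathbb E\|b^\circ-b_T\|^2-o(1). \tag{3}$$

**Mixing across the block.** Suppose $U_i$ ends at time $u\le T/2$. Given $o_{1:u-g}$, the state $s_u$ has law $\mathbb P^gb_{u-g}$. By ergodicity, this is within $\tau=o(1)$ of $\pi$ in total variation, uniformly.

Consider the law in which $(o_{u+1:T},s_T)$ is stationary and independent of $o_{1:u-g}$. The true joint law of these variables is within $\tau$ of it. If two joint laws are within $\tau$, their conditional laws are within $4\tau$ in expected $\ell_1$ distance. Therefore
$$\mathbb E\|b^\circ-\bar b_T\|\le\mathbb E\|b^\circ-b_T^{(T-u)}\|+\omega(\lfloor T/2\rfloor)\le4\tau+\omega(\lfloor T/2\rfloor)=o(1).$$
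By (2), the right side of (3) is $\Delta_T-o(1)$. All estimates are uniform over the allowed Transformers. ∎

### B.5 Proof of Theorem 4.1, Parts 2 and 3

**Two attention operations.** We omit LayerNorm and the FFNs, encode bits as signs, and write each result into a fresh coordinate. Put $\lambda=20\ln T$. One head performs either of the following.

*Copy.* Position $t$ reads a coordinate from a prescribed position $j(t)\le t$. The embedding stores binary codes for $t$ and $j(t)$. The logit at position $j$ is $\lambda$ times the inner product of the codes of $j(t)$ and $j$.

*Lookup.* A position $t\ge T/2$ evaluates a fixed function $\varphi:\{-1,1\}^s\to[-1,1]$ on its own bits, where $1\le s\le\log(T/2)$. The first $2^s$ positional embeddings store the possible arguments as keys, together with their values. All other keys are zero. The logit is $\lambda$ times the inner product of the argument and the key.

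If the argument bits have error at most $1/(4s)$, the intended position wins by at least $\lambda/2$. The same margin holds for a copy. All other positions then receive total weight at most $T^{-9}$. By induction, every coordinate that we use has error at most $2LT^{-9}$.

All coordinates stay in $[-1,1]$, because heads return convex combinations. Each head has $\sum|Q_{ab}|\le\lambda\lceil\log T\rceil$. The scale is thus $O(\log^2T)$.

**Part 2.** Let $K=\lfloor\sqrt{\log T}\rfloor$. The first layer copies the last $K$ observations to position $T$, and the second looks up $b_T^{(K)}$. By (2) and Proposition 3.1, the error is at most $\Delta_T+o(1)$.

**Arithmetic at one position.** Call a map *local* if it takes $O(1)$ rounds of polylogarithmically many lookups.

A circuit of fan-in two, polylogarithmic size and depth $O(\log\log T)$ is local. To see this, cut it into slices of depth $\lfloor\frac12\log\log T\rfloor$. Each gate of a slice depends on at most $\sqrt{\log T}$ earlier bits. Iterated addition, multiplication, comparison, shifting and division on polylogarithmically many bits have such circuits; for division, see Beame et al. (1986).

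Put $k=\lfloor\sqrt{\log T}\rfloor$ and $q=\lceil4\log T\rceil$. The product of $k$ nonnegative integer $n\times n$ matrices with $q$-bit entries is also local:

1. Reduce the entries modulo each of the first $k(q+n)$ primes. These primes have $O(\log\log T)$ bits, and their product exceeds every entry of the answer.
2. For each prime, look up the matrix product. It depends on $O(k\log\log T)\le\log(T/2)$ bits.
3. Recover the integer product by the Chinese remainder formula, with its constants fixed in advance.

After multiplying, shift all entries right by the least common amount that makes them fit in $q$ bits, and round down. Before rescaling, each entry loses at most $2^{1-q}$ times the largest entry.

**The product tree.** Node $j\ge0$ at level $\ell$ covers the times in $(T-(j+1)k^\ell,\,T-jk^\ell]\cap[1,T]$, if this set is nonempty. It is stored at position $T-j$.

A leaf holds $\lfloor2^{q-1}M_o\rfloor$. An internal node copies its children, multiplies them in time order, and rounds as above. Positional flags replace missing children by the identity. Children never lie after their parent, and internal nodes lie at positions at least $T/2$. Each level takes $O(1)$ layers, so the total depth is $O(\log T/\log\log T)$.

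**The approximation error.** Undo the scalings in the analysis. A node $v$ covering the word $w$ then represents a matrix $\hat M_v(w)$ with $0\le\hat M_v(w)\le M_w$ entrywise. Let $\delta_v$ be the largest column sum of $\sum_w(M_w-\hat M_v(w))$, where $w$ ranges over words of the appropriate length.

At a leaf, $\delta_v\le nm2^{1-q}$. At an internal node, summing the unrounded product over $w$ gives the product of the children's summed matrices. Its column sums are at least $1-\sum_{v'}\delta_{v'}$, where $v'$ ranges over the children. The entries of all the $M_w$ sum to $n$, so rounding removes at most $n^22^{1-q}$ from each column sum. Hence
$$\delta_v\le\sum_{v'}\delta_{v'}+n^22^{1-q}.$$
The tree has $O(T)$ nodes, so $\delta_{\rm root}=O(T^{-3})$.

At the root, multiply by $b_0$ rounded down to $q$ bits, and normalize to $q$ bits. If the vector is zero, return a fixed probability vector. These operations are local, and an affine readout of constant scale converts the bits to reals.

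For vectors $0\le x\le y$, the normalized vectors are within $2\|y-x\|_1/\|y\|_1$ in $\ell_1$. Apply this with $y=M_wb_0$, whose $\ell_1$ norm is the probability of $w$. The expected $\ell_1$ error is $O(T^{-3})$. The outputs are bounded, so the squared error is at most $1/T$ for large $T$. ∎

### B.6 Proofs of Theorem 4.5 and Proposition 4.6

**Theorem 4.5.** Divide the random tokens into $N=\lfloor k/g\rfloor\ge k/(2g)$ consecutive blocks of length $g$, and condition on any remaining tokens. Corollary 4.4 and averaging give an index $i$ with
$$\mathbb E\|F-F^{(i)}\|\le r(RL)^{CL}/\sqrt N .$$
Let $y^\circ$ be the expectation of $y$ over block $i$. Project $F$ and $F^{(i)}$ onto the unit ball and argue as in (3). This gives
$$\mathbb E\|F-y\|^2\ge1-\mathbb E\|y^\circ\|^2-4\,\mathbb E\|F-F^{(i)}\| .$$
Since $\Pi A_a=A_a\Pi=\Pi$, we have $y^\circ=\Pi b+U(\bar A^g-\Pi)U'b$, where $U$ and $U'$ are products of the $A_a$. The two summands are orthogonal. Thus $\|y^\circ\|^2\le\|\Pi b\|^2+\|\bar A^g-\Pi\|^2$. Increasing $C$ absorbs the numerical factors. ∎

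**Proposition 4.6.** Use the $k$-ary tree of Appendix B.5, with one block per level. The attention sublayer copies and adds the $k$ residues of a node's children. Positions that hold no node add $k$ copies of their own residue.

Inductively, the sum $z$ is within $1/8$ of an integer $z_0\in[0,kr]$. Since $|\operatorname{GeLU}(x)-\max(x,0)|\le e^{-x^2/2}$, every integer $i$ satisfies
$$\frac2\lambda\Big[\operatorname{GeLU}\big(\lambda(z-i+\tfrac34)\big)-\operatorname{GeLU}\big(\lambda(z-i+\tfrac14)\big)\Big]=\mathbf 1[z_0\ge i]+O(e^{-\lambda^2/128}).$$
The residue $z_0\bmod r$ and its one-hot coordinates are affine combinations of $kr$ such indicators, with coefficients at most $r$ in magnitude. The FFN therefore computes them with error $O(T^{-9})$. The next sum has error $O(kT^{-9})$, which maintains the induction.

The FFNs have scale $O(k\log T)$, the sums have scale $O(k)$, and the heads have scale $O(\log^2T)$. ∎
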